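# Minimax Rates under $L_p$ Loss for the Generalised Additive Models with Unknown Link Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

If the link and the components of a generalised additive model with unknown link have two bounded derivatives, the regression function can be estimated at the rate $n^{-2/5}$ in $L_2$. We determine how far this extends to stronger losses. Suppose that $d\ge2$ covariates have a density bounded below on a cube, that the errors are subexponential, and that the link and components lie in a Hölder ball of order $\beta\in(1,2]$. We find the minimax $L_p$ risk over the cube, up to a logarithmic factor, for every $1\le p\le\infty$. For $\beta=2$ it is $n^{-r}$ with

$$r=\min\Big\{\frac25,\ \frac{4+1/p}{11},\ \frac{4+2(d-1)/p}{2d+7},\ \frac{2+d/p}{d+4}\Big\}.$$

The one-dimensional exponent therefore holds exactly when $p\le5/2$. For $d\ge3$ there are three phase transitions, and at $p=\infty$ the exponent is that of an unrestricted $d$-variate regression. The lower bounds hold with binary responses, uniform covariates and strictly increasing links. A single estimator, which is not computationally efficient, attains all the exponents.

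*Key words and phrases:* Generalised additive model; Unknown link; Minimax lower bound; $L_p$ loss; Curse of dimensionality.

## 1 Introduction

Additive structure is the standard way to keep a regression with several covariates at a one-dimensional rate of convergence (Stone, 1985). Lin, Pan, Lv and Zhang (2017) study the generalised additive model with unknown link function (GAMUL),

$$f(x)=E(Y\mid X=x)=m\{g_1(x_1)+\cdots+g_d(x_d)\}.\tag{1.1}$$

They assume two bounded derivatives and propose a quasi-likelihood backfitting estimator. For this estimator they state uniform consistency, a uniform expansion and the rate $n^{-2/5}$. These statements concern a fixed true model, and the expansion requires certain operators to have bounded inverses (their Condition (A7)).

Their application shows why uniform statements are wanted. There $f(x)$ is the probability that a borrower repays late, and a small mean squared error leaves room for large errors on small groups of borrowers. We ask how strong a loss the rate $n^{-2/5}$ can withstand if only the smoothness bounds are assumed.

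The answer in $L_2$ is known. Horowitz and Mammen (2007) obtained the one-dimensional rate, and Baraud and Birgé (2014) and Schmidt-Hieber (2020) treated more general compositions. The closest earlier work is Juditsky, Lepski and Tsybakov (2009, Section 4.1, Remark 3). For $d=2$, in white noise, they showed that the supremum risk in (1.1) is at least of order $(\log n/n)^{4/11}$ under two derivatives. Their upper bounds concern a general inner function, and give only the $d$-variate rate when the inner and outer functions are equally smooth. Both they and Horowitz and Mammen point out the gap between $L_2$ and $L_\infty$. We know of no matching bounds for (1.1) at any $p>2$.

In this paper we give matching bounds, up to logarithms, for all $p$, all $d\ge2$ and common smoothness $1<\beta\le2$. Four families of models determine the rate. The one that ends the one-dimensional regime, at $p=2+1/\beta$, is peculiar to an unknown link. Its link and first component oscillate together and cancel exactly, except on a thin slab where the second component varies.

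Most of the work goes into showing that no other family is worse. The link may be flat or nonmonotone and the components may be nearly constant, so stable identification is not available. We show instead that a short description of $f$ is enough to recover all its values from well-spread averages. The tools we borrow are Smolyak's (1963) telescoping construction, the convolution selection rule of Goldenshluger and Lepski (2008) and Juditsky *et al.* (2009), balancing weights as in Hirshberg and Wager (2021), and the comparison sets of Yatracos (1985).

Section 2 describes the estimator and Section 3 states the results. Section 4 gives the four least favourable families. Section 5 lists what remains open. The proofs are in the Appendix.

## 2 Estimation procedure

Fix $d\ge2$, $1<\beta\le2$ and $L\ge1$. For an interval $J$, let $\mathcal H(J)$ consist of the functions $\phi$ on $J$ with

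$$|\phi|\le L,\qquad|\dot\phi|\le L,\qquad|\dot\phi(s)-\dot\phi(t)|\le L|s-t|^{\beta-1}.$$

Let $\mathcal F$ be the class of functions (1.1) on $[0,1]^d$ with $m\in\mathcal H(\mathbb R)$ and $g_j\in\mathcal H([0,1])$. The following numbers govern both the estimator and the lower bounds.

| $k$ | family | $a_k$ | $b_k$ |
|---|---|---|---|
| 1 | additive | $1$ | $0$ |
| 2 | confounded | $1+1/\beta$ | $1/\beta$ |
| 3 | edge | $d-1+1/\beta$ | $d-1$ |
| 4 | corner | $d$ | $d$ |

Put

$$w_k=n^{-1/(2\beta+a_k)},\qquad r_k(p)=\frac{\beta+b_k/p}{2\beta+a_k},\qquad r(p)=\min_{1\le k\le4}r_k(p).\tag{2.1}$$

Then $w_1<w_2\le w_3<w_4$, and $w_2=w_3$ only when $d=2$. For a resolution $w\in[w_1,w_4]$, write

$$\pi=nw^{d+2\beta},\qquad\delta(w)=w^\beta(\log n)^7.$$

We describe the procedure for two independent samples of size $n$. Splitting one sample changes only constants. All estimates are computed at the centres of the $n^d$ cells of side $1/n$, called grid points, and are constant on these cells.

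### 2.1 Estimation of averages

For a signed measure $\nu$, write $\nu f=\int f\,d\nu$. Let $\|\nu\|$ be its total variation, and let $[\nu]$ be the supremum of $|\nu|(Q)$ over axis-parallel cubes $Q$ of side $w$. Call a measure on $[0,1]^d$ *diffuse* if

$$\|\nu\|\le(\log n)^5,\qquad[\nu]\le\pi(\log n)^5.$$

For such a measure, estimate $\nu f$ from the first sample by $\hat\nu=\sum_ic_iY_i$. The weights minimise $\sum_ic_i^2$ subject to

$$\sup_{\phi\in\mathcal F}\Big|\sum_ic_i\phi(X_i)-\nu\phi\Big|\le w^\beta(\log n)^6.\tag{2.2}$$

They are set to zero if (2.2) is infeasible.

### 2.2 Estimation at one resolution

When $w_2\le w<w_3$, define $\rho\in[w,1]$ and $\sigma$ by

$$\pi=w^{1-1/\beta}(w/\rho)^{d-2},\qquad\sigma=\rho^{1-1/\beta}.\tag{2.3}$$

Set

$$N(w)=\begin{cases}1/w,&w_1\le w<w_2,\\ \sigma/w,&w_2\le w<w_3,\\ 1/\pi,&w_3\le w\le w_4,\end{cases}\qquad\mu(w)=\frac{N(w)}{nw^{2\beta}}.\tag{2.4}$$

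From the estimates $\hat\nu$ we form a list of at most $\exp\{CN(w)\log n\}$ candidate functions. With high probability, one candidate is uniformly within $\delta(w)$ of $f$. In the first range of (2.4) the list is simply a net of $\mathcal F$. The lists for the other ranges are constructed in Lemmas 3 and 4 of Appendix B.

The second sample selects a candidate. Consider all sets $\{\phi_1-\phi_2>4\delta(w)\}$ that are formed from two candidates and have volume at least $\mu(w)$. Select the first candidate whose mean residual on each of these sets is at most $2\delta(w)$ in absolute value. If there is none, select zero.

### 2.3 Combining the resolutions

Let $w^{(k)}=2^{-k}w_4$ for $0\le k\le K$, where $K$ is the last index with $w^{(K)}\ge w_1$. Put $\epsilon_k=5\delta(w^{(k)})$.

At $w^{(0)}$ we have $\pi=1$, so point masses are diffuse. Their estimates define a function $F_0$. For $k\ge1$, let $\hat f_k$ be the candidate selected at resolution $w^{(k)}$, and let $F_k(x)$ be the point of

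$$[F_{k-1}(x)-\epsilon_{k-1},\ F_{k-1}(x)+\epsilon_{k-1}]$$

nearest to $\hat f_k(x)$. The estimator $\hat f$ is $F_K$ truncated to $[-L,L]$. It uses $\beta$ and $L$, but neither $p$ nor the covariate density.

## 3 Asymptotic properties

The observations are i.i.d. Let $\mathcal P$ be the set of distributions of $(X,Y)$ that satisfy the following conditions, for fixed $0<c_0\le1$ and $M\ge1$.

(A1) $X$ takes values in $[0,1]^d$ and has a density $q\ge c_0$ there.

(A2) $f=E(Y\mid X=\cdot)$ belongs to $\mathcal F$.

(A3) $E\{|Y-f(X)|^k\mid X\}\le k!M^k$ for all integers $k\ge2$.

Norms are taken with respect to Lebesgue measure on the cube. The positive constants $c$ and $C$ depend only on $d,\beta,L,c_0,M$. All statements are for sufficiently large $n$.

**Theorem 1** *For every $1\le p\le\infty$ and every estimator $\tilde f$,*

$$\sup_{\mathcal P}E\|\tilde f-f\|_p\ge c\,n^{-r(p)}.$$

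*This remains true if $X$ is known to be uniform, $Y$ is binary, $\dot m>0$, and at least two components are nonconstant.*

The last two restrictions are those under which Lin *et al.* (2017, Proposition 1) identify the model. The models used in the proof change with $n$, so Theorem 1 does not contradict an expansion at a fixed model. It limits how far such a result can be made uniform over the smoothness class.

**Theorem 2** *The estimator of Section 2 satisfies, for every $1\le p\le\infty$,*

$$\sup_{\mathcal P}E\|\hat f-f\|_p\le C\,n^{-r(p)}(\log n)^7.$$

For $k\ge2$, the inequality $r_k\ge r_1$ is equivalent to $p\le(2+1/\beta)b_k/(a_k-1)$. Here $b_k\ge a_k-1$, with equality for $k=2$. Comparing the remaining exponents in the same way gives the following.

**Corollary 1** *The minimax exponent over $\mathcal P$ equals $\beta/(2\beta+1)$ if and only if $p\le2+1/\beta$. For $\beta=2$ and $d\ge3$ it is as follows.*

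| range of $p$ | $r(p)$ |
|---|---|
| $1\le p\le\frac52$ | $\frac25$ |
| $\frac52\le p\le\frac{20d-29}{8d-16}$ | $\frac{4+1/p}{11}$ |
| $\frac{20d-29}{8d-16}\le p\le4+\frac d2$ | $\frac{4+2(d-1)/p}{2d+7}$ |
| $4+\frac d2\le p\le\infty$ | $\frac{2+d/p}{d+4}$ |

*For $\beta=2$ and $d=2$ the third row is absent, and the second and fourth meet at $p=8$.*

With four covariates, as in the loan data of Lin *et al.*, the transitions are at $p=5/2$, $51/16$ and $6$. In general $r(\infty)=\beta/(2\beta+d)$, which is Stone's (1982) exponent for a smooth function with no further structure.

The third and fourth families use the boundary of the cube. The next result shows that trimming the boundary removes neither the threshold $2+1/\beta$ nor the dependence on dimension. Let $\Omega=[1/4,3/4]^d$ and

$$r_5(p)=\frac{\beta^2+(d-1)/p}{2\beta^2+d}.$$

**Theorem 3** *For $1\le p\le\infty$, the minimax $L_p(\Omega)$ risk over $\mathcal P$ is at least $c\,n^{-\min(r_1,r_2,r_5)}$. If $d=2$, it lies between $c\,n^{-\min(r_1,r_2)}$ and $C\,n^{-\min(r_1,r_2)}(\log n)^7$.*

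Thus for $d=\beta=2$ the exponent $4/11$ of Juditsky *et al.* (2009) is exact for the supremum over $\Omega$. Over the whole square the exponent is $1/3$.

## 4 Least favourable examples

Fix a $C^\infty$ function $\varphi$ supported on $[0,1]$, with $0\le\varphi\le1$ and $\varphi=1$ on $[1/4,3/4]$. In Example $k$, put $w=w_k$ and $\lambda=w^{1/\beta}$. Each example is indexed by bits $\omega_l\in\{0,1\}$, and has the form

$$f_\omega=f_0+\sum_l\omega_l\psi_l.$$

In each case we check the following, with $(a,b)=(a_k,b_k)$.

(H) There are at least $cw^{b-a}$ functions $\psi_l$, and no two are nonzero at the same point. Each has $\|\psi_l\|_2^2\le C/n$, and $|\psi_l|\ge cw^\beta$ on a set of volume at least $cw^a$.

The components below have Hölder norms bounded uniformly in $n$ and $\omega$. So do the links on $[-d-1,d+1]$, which contains every index value. To place the examples in $\mathcal F$, replace $g_j$ by $\eta g_j$ and $m$ by $1/2+\eta^3m(\cdot/\eta)$, for a small constant $\eta$. Continue the link outside the rescaled interval as a bounded function with positive derivative. This preserves (H) and gives $1/4\le f_\omega\le3/4$.

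**Example 1.** (*Additive Case*). Take $m(u)=u$, $g_j(x)=x$ for $j\ge2$, and

$$g_1(x)=x+w^\beta\sum_{0\le l\le1/w-1}\omega_l\varphi(x/w-l).$$

Each bit acts on its own slab of volume $w$, so (H) holds.

**Example 2.** (*Confounded Case*). Take

$$m(u)=u+w^\beta\sum_{1\le l\le1/(3w)-1}\omega_l\varphi(u/w-3l),$$

$$g_1=m^{-1},\qquad g_2(x)=w\,\varphi\{(x-1/2)/\lambda\},\qquad g_j=0\quad(j\ge3).$$

Since $\dot m=1+O(w^{\beta-1})$, the inverse exists and has bounded Hölder norm. Wherever $g_2(x_2)=0$ we have $f_\omega(x)=x_1$, whatever the bits are.

The link maps each interval $[3lw,(3l+1)w]$ onto itself and is the identity elsewhere. Also $0\le g_2\le w$. Hence $\omega_l$ affects $f_\omega$ only where

$$|x_1-3lw|\le w,\qquad0\le x_2-1/2\le\lambda.$$

No other bit acts there, and the effect is $O(w^\beta)$. The effect equals $w^\beta$ when $g_2(x_2)=w$ and $x_1/w-3l+1\in[1/4,3/4]$. There are of order $1/w$ bits, each acting on volume of order $w\lambda$, so (H) holds.

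**Example 3.** (*Edge Case*). Let $\Phi(t)=\int_{-\infty}^t\varphi$. Take $g_j(x)=-x$ for $j<d$, and

$$m(u)=w^\beta\Phi(u/w)+u/n,\qquad g_d(x)=w\sum_{0\le l\le1/\lambda-1}\omega_l\varphi(x/\lambda-l),$$

with $\omega_0=1$ held fixed. The pairing of a link at scale $w$ with a component at scale $w^{1/\beta}$ comes from Juditsky *et al.* (2009).

Each bit acts in its own slab of width $\lambda$. Apart from a term bounded by $w/n$, its effect is at most $w^\beta$ and vanishes unless $\sum_{j<d}x_j\le w$. The effect is at least $w^\beta/4$ when $\sum_{j<d}x_j\le w/2$ and $\varphi(x_d/\lambda-l)=1$. Within the slab, both sets have volume of order $w^{d-1}\lambda$. There are of order $1/\lambda$ bits, so (H) holds.

**Example 4.** (*Corner Case*). Take $g_j(x)=x$ for all $j$, and $m(u)=u+\omega_1w^\beta\varphi(u/w)$. The single bit acts on a simplex with volume of order $w^d$, so (H) holds. This is the familiar effect of a vanishing design density (Gaïffas, 2005), here the density of the index.

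In Examples 1, 2 and 4 the slope of the link is bounded away from zero on the range of the index. In particular, a small positive lower bound on the slope does not move the threshold $p=2+1/\beta$.

## 5 Discussion

We have determined the minimax exponent of the GAMUL for every $L_p$ loss on the cube, when the link and components have common smoothness $1<\beta\le2$. We have not tried to optimise the logarithmic factor. The estimator searches exponentially long lists, and its purpose is to show that the exponents in Theorem 1 are exact.

Three cases remain open. The first is smoothness above two, or unequal smoothness of the link and components. The second is the exact exponent on an interior cube when $d\ge3$ and $p$ is large. The third is the exponent for links with slope bounded away from zero, in the range of $p$ where $r_3$ is the strict minimum.

## References

Baraud, Y. and Birgé, L. (2014). Estimating composite functions by model selection. *Ann. Inst. H. Poincaré Probab. Statist.*, **50**, 285–314.

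Gaïffas, S. (2005). Convergence rates for pointwise curve estimation with a degenerate design. *Math. Methods Statist.*, **14**, 1–27.

Goldenshluger, A. and Lepski, O. (2008). Universal pointwise selection rule in multivariate function estimation. *Bernoulli*, **14**, 1150–1190.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Ann. Statist.*, **49**, 3206–3227.

Horowitz, J. L. and Mammen, E. (2007). Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions. *Ann. Statist.*, **35**, 2589–2619.

Juditsky, A. B., Lepski, O. V. and Tsybakov, A. B. (2009). Nonparametric estimation of composite functions. *Ann. Statist.*, **37**, 1360–1404.

Kolmogorov, A. N. and Tikhomirov, V. M. (1961). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in functional spaces. *Amer. Math. Soc. Transl. Ser. 2*, **17**, 277–364.

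Lin, H., Pan, L., Lv, S. and Zhang, W. (2017). An efficient estimation procedure for the generalized additive models with unknown link function. Manuscript, November 7, 2017.

Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.*, **48**, 1875–1897.

Smolyak, S. A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Math. Dokl.*, **4**, 240–243.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, **10**, 1040–1053.

Stone, C. J. (1985). Additive regression and other nonparametric models. *Ann. Statist.*, **13**, 689–705.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, **13**, 768–774.

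## Appendix A: Notations and standard facts

Write $S(x)=\sum_jg_j(x_j)$ and $\Delta_t\phi(s)=\phi(s+t)-\phi(s)$. Extend each $g_j$ linearly beyond $[0,1]$, which preserves the bounds on its derivative. Then $f$ is defined on $\mathbb R^d$ and has a bounded, $(\beta-1)$-Hölder gradient. In particular, $f$ varies by $O(1/n)=O(w^\beta)$ on a grid cell, so it suffices to control errors at grid points.

*Entropy.* On a fixed bounded interval, $\mathcal H$ has a supremum-norm $\varepsilon$-net, consisting of its own members, with log-cardinality at most $C\varepsilon^{-1/\beta}$ (Kolmogorov and Tikhomirov, 1961). Since the link is Lipschitz, the same holds for $\mathcal F$.

We also use *local nets*. For $w\le s\le1$, consider the restrictions of $\mathcal H$ to an interval of length $Cs$, or of $\mathcal F$ to a cube of side $Cs$. These have $Cw^\beta$-nets with log-cardinality at most $C(s/w)\log n$. For $\mathcal H$, interpolate on a mesh of width $w$ and round the values to multiples of $w^\beta$. For $\mathcal F$, do this first for the components. That locates the index in an interval of length $Cs$, on which we then approximate the link.

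*Derivatives.* Suppose that $\phi$ on $[0,1]$ has oscillation at most $R\le C$, and that $\dot\phi$ has $(\beta-1)$-Hölder constant at most $2L$. Taylor's formula gives $\|\dot\phi\|_\infty\le R/t+2Lt^{\beta-1}$ for $0<t\le1/2$. Hence

$$\|\dot\phi\|_\infty\le CR^{1-1/\beta}.\tag{A.1}$$

*Kernels.* Let $\kappa(t)=4-6t$ on $[0,1]$, so that $\int\kappa=1$ and $\int t\kappa(t)\,dt=0$. For $z\in\mathbb R^d$, put

$$A_z\phi(x)=\int_0^1\phi(x+tz)\kappa(t)\,dt.$$

We identify such operators with signed measures. They commute, and they satisfy $\|AB\|\le\|A\|\|B\|$ and $[AB]\le[A]\|B\|$. The identity operator is $I$.

## Appendix B: Proofs of Theorems

We begin with five lemmas. The first four construct the candidate lists.

**Lemma 1** *For every fixed $D$ and every nonrandom diffuse $\nu$,*

$$|\hat\nu-\nu f|\le C_Dw^\beta(\log n)^6$$

*with probability at least $1-n^{-D}$.*

**Proof.** Put $\Gamma=(\log n)^5$. At each point, take the product of $d$ copies of $\kappa$ with bandwidth $w$, each directed towards the farther end of $[0,1]$. Integrating this kernel against $\nu$ gives a function $G$ on the cube with

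$$\|G\|_1\le C\Gamma,\qquad\|G\|_\infty\le C[\nu]w^{-d}\le C\Gamma nw^{2\beta}.$$

The kernel reproduces affine functions, so $|\int G\phi-\nu\phi|\le C\Gamma w^\beta$ for all $\phi\in\mathcal F$.

Consider the weights $c_i^*=G(X_i)/\{nq(X_i)\}$. They satisfy

$$|c_i^*|\le C\Gamma w^{2\beta},\qquad E\sum_ic_i^{*2}\le C\Gamma^2w^{2\beta}.$$

By Bernstein's inequality, $\|c^*\|_2\le C\Gamma w^\beta$ except with probability $n^{-D}/3$.

Write each $\phi\in\mathcal F$ as a telescoping series through $2^{-l}$-nets, $l\ge0$. The $l$th increment has norm $O(2^{-l})$, and there are at most $\exp(C2^{l/\beta})$ such increments. Apply Bernstein's inequality to each at level $t_l=C_D(2^{l/\beta}+\log n)$. Except with probability $n^{-D}/3$,

$$\sup_{\phi\in\mathcal F}\Big|\sum_ic_i^*\phi(X_i)-\int G\phi\Big|\le C\Gamma\sum_l2^{-l}\big(w^\beta\sqrt{t_l}+w^{2\beta}t_l\big)\le C_D\Gamma w^\beta\sqrt{\log n}.$$

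The series converges because $\beta>1$.

Thus $c^*$ satisfies (2.2), and the chosen weights have $\|c\|_2\le C\Gamma w^\beta$. They depend only on the covariates. By (A3) and the conditional Bernstein inequality,

$$\Big|\sum_ic_i\{Y_i-f(X_i)\}\Big|\le C_D\|c\|_2\log n$$

except with probability $n^{-D}/3$. Together with (2.2), this proves the lemma. ∎

The next kernel acts in the plane of two coordinates $i\ne j$. Let $w\le\lambda\le w^{1/\beta}$, and let $v$ be a unit vector in this plane. Let $\iota_i,\iota_j$ be the two coordinate unit vectors, with any fixed signs. Put $\ell_k=2^{-k}\lambda$, and let $k_*\ge0$ be the first index with $\ell_{k_*}\le w$. Define

$$s_k=\min\Big\{\lambda,\Big(\frac w{\ell_k|v_i|}\Big)^{\beta/(\beta-1)}\Big\},\qquad P_i=A_{\lambda v}+\sum_{k=1}^{k_*}(A_{\ell_kv}-A_{\ell_{k-1}v})A_{s_k\iota_j},$$

with $s_k=\lambda$ if $v_i=0$. Define $P_j$ by exchanging $i$ and $j$, and put

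$$T_v=P_i+P_j-P_iP_j.$$

The support of $T_v$ lies in

$$\{tv+t'\iota_i+t''\iota_j:\ 0\le t\le2\lambda,\ 0\le t',t''\le\lambda\}.\tag{B.1}$$

**Lemma 2** *We have $\|T_v\|\le C(\log n)^2$ and $[T_v]\le C(w/\lambda)(\log n)^2$. If $f\in\mathcal F$ and $|\nabla S(x)\cdot v|\le C\lambda^{\beta-1}$, then*

$$|T_vf(x)-f(x)|\le Cw^\beta(\log n)^2.$$

**Proof.** The operator $P_i$ has $O(\log n)$ terms, each of bounded variation. A term that contains $A_{\lambda v}$ or $A_{\lambda\iota_j}$ has $[\,\cdot\,]\le Cw/\lambda$.

Every other term has planar density at most $C/(zs_k)$, where $z=\ell_k|v_i|\le w^{1/\beta}$ and $s_k<\lambda$. In this case

$$zs_k=w^{\beta/(\beta-1)}z^{-1/(\beta-1)}\ge w^{1+1/\beta}\ge w\lambda.$$

So these terms also have $[\,\cdot\,]\le Cw/\lambda$. The first two assertions follow.

Let $\theta$ be the projection of $\nabla S(x)$ on the line in the plane orthogonal to $v$. For $y$ in the plane through $x$, write

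$$S(y)=u(y)+e_i(y_i)+e_j(y_j),\qquad u(y)=S(x)+\theta\cdot(y-x),$$

where $e_i(t)=g_i(t)-g_i(x_i)-\theta_i(t-x_i)$, and similarly for $e_j$. For $|y-x|\le4\lambda$, the hypothesis gives $|e_i|+|e_j|\le C\lambda^\beta\le Cw$. Hence

$$f(y)=m\{u(y)\}+\dot m\{u(y)\}\{e_i(y_i)+e_j(y_j)\}+O(w^\beta).\tag{B.2}$$

Now $I-T_v=(I-P_i)(I-P_j)$, and

$$I-P_i=(I-A_{\ell_{k_*}v})+\sum_{k=1}^{k_*}(I-A_{s_k\iota_j})(A_{\ell_kv}-A_{\ell_{k-1}v}).\tag{B.3}$$

Since $u$ is constant along $v$, this operator annihilates $m(u)$.

Apply (B.3) to $\dot m(u)e_i$. The first term is $O(w^\beta)$. In the $k$th summand, the difference of kernels leaves $\dot m(u)$ unchanged and replaces $e_i$ by a function of $y_i$ bounded by $C(\ell_k|v_i|)^\beta$. The factor $I-A_{s_k\iota_j}$ then acts only on $\dot m(u)$, and contributes $Cs_k^{\beta-1}$. The product is at most $Cw^\beta$, by the choice of $s_k$.

Thus $(I-P_i)\{\dot m(u)e_i\}=O(w^\beta\log n)$ throughout the plane, and likewise for $j$. Applying $(I-P_i)(I-P_j)$ to (B.2) completes the proof. ∎

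When $T_v$ is used at a point of the cube, we direct $\iota_i$ and $\iota_j$ towards the farther ends of their intervals. Suppose that coordinate $i$ is at least $6\lambda$ from both ends and that $v\cdot\iota_j\ge0$. By (B.1), $T_v$ then involves only points of the cube, and so does a product of two such kernels. If $v=\iota_j$, no condition on coordinate $i$ is needed.

Write $\mathcal C(s)$ for the set of points with $\min(x_j,1-x_j)\le s$ for all $j$. It is a union of $2^d$ corner cubes.

**Lemma 3** *Let $w_3\le w\le w_4$ and $\lambda=w/\pi$. There is an estimator whose error outside $\mathcal C(6\lambda)$ is at most $Cw^\beta(\log n)^6$ at all grid points, with probability at least $1-n^{-2}$.*

**Proof.** In this range $w^{1-1/\beta}\le\pi\le1$, so $w\le\lambda\le w^{1/\beta}$. Given a grid point $x\notin\mathcal C(6\lambda)$, choose a coordinate $i$ that is at least $6\lambda$ from both ends, and any $j\ne i$. Let $V$ be a $\lambda$-net, of size $O(1/\lambda)$, of the unit vectors in this plane with $v\cdot\iota_j\ge0$.

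For $v,v'\in V$, the measures $T_v$ and $T_vT_{v'}-T_{v'}$, placed at $x$, are diffuse by Lemma 2. There are polynomially many of them over all grid points. Lemma 1 therefore estimates all their integrals to within $\varepsilon=Cw^\beta(\log n)^6$, with the stated probability.

Choose $\hat v$ to minimise, over $v$, the maximum over $v'$ of the estimated value of $|(T_vT_{v'}-T_{v'})f(x)|$. Report the estimate of $T_{\hat v}f(x)$.

Some $v^*\in V$ satisfies $|\nabla S(y)\cdot v^*|\le C\lambda^{\beta-1}$ whenever $|y-x|\le4\lambda$. By Lemma 2,

$$|T_{v'}(T_{v^*}-I)f(x)|\le\varepsilon\quad\text{for all }v'\in V.$$

The selection rule then gives $|(T_{\hat v}T_{v^*}-T_{v^*})f(x)|\le3\varepsilon$. Finally,

$$T_{\hat v}-I=T_{\hat v}(I-T_{v^*})+(T_{\hat v}T_{v^*}-T_{v^*})+(T_{v^*}-I),$$

so the reported value is within $6\varepsilon$ of $f(x)$. ∎

**Lemma 4** *Let $d\ge3$ and $w_2\le w<w_3$. There is a set of at most $\exp\{C(\sigma/w)\log n\}$ codes with the following property. Each code assigns to every $x\in[0,1]^d$ a number $c_x$ and a diffuse measure $\nu_x$, and every $f\in\mathcal F$ has a code for which*

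$$\sup_x|f(x)-c_x-\nu_xf|\le Cw^\beta(\log n)^2.$$

**Proof.** Put $\lambda=w^{1/\beta}$, $h=w/\sigma$ and $B=d(d+2)L$. From (2.3), $w\le\rho\le1$ and $\beta\le2$, we have

$$h^\beta\le w,\qquad\rho^{\beta-1}h^\beta=w^\beta,\qquad\sigma\ge\max(\rho,\lambda),\qquad\frac w\lambda\Big(\frac w\rho\Big)^{d-2}=\pi.\tag{B.4}$$

A code has three parts:

- functions $g_1^0,\ldots,g_d^0$ from an $h^\beta$-net of $\mathcal H([0,1])$, with sum $S^0(x)=\sum_jg_j^0(x_j)$;
- a function $m^0$ from a local net for the link, on the points within $2B\sigma$ of $\min S^0$ or $\max S^0$;
- a function from a local net for $\mathcal F$ on $\mathcal C(8\sigma)$.

Appendix A gives the bound on the number of codes. Fix $f$ and a code whose three parts approximate it. All the constructions below depend only on the code and on $x$.

If $x\in\mathcal C(8\sigma)$, read $c_x$ from the code and put $\nu_x=0$. Otherwise, fix $j_0$ with $8\sigma<x_{j_0}<1-8\sigma$. Let $[\alpha_j,\alpha_j+R_j]$ be the range of $g_j^0$, and number the coordinates so that $R_1\ge R_2\ge\cdots\ge R_d$.

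*Step 1: a decomposition.* By (B.4) and Taylor's formula, for every $s$,

$$f(y)=m\{S^0(y)\}+\dot m(s)(S-S^0)(y)+O(w^\beta)\quad\text{when }|S^0(y)-s|\le C\rho.\tag{B.5}$$

The middle term is additive in $y$.

Let $Z_1,\ldots,Z_d$ be independent, with $Z_j$ uniform on a subinterval of $[0,1]$ of length $\rho$ that contains $x_j$. If $R_2\le w$, take $Z_1=x_1$ instead. Let $Z^{(j)}$ be $Z$ with its $j$th coordinate replaced by $x_j$, and put $t_j=g_j^0(x_j)-g_j^0(Z_j)$.

Every additive function $\phi$ satisfies $\phi(x)=\sum_j\phi(Z^{(j)})-(d-1)\phi(Z)$. Use (B.5) with $s=S^0(x)$, and telescope the terms in $m$. This gives

$$\begin{aligned}f(x)={}&\sum_jEf(Z^{(j)})-(d-1)Ef(Z)\\&+\sum_{i<j}E\,\Delta_{t_i}\Delta_{t_j}m\Big\{S^0(Z)+\sum_{l<i}t_l\Big\}+O(w^\beta).\end{aligned}\tag{B.6}$$

All arguments of $m$ here are within $dL\rho$ of $S^0(x)$. We shall replace each expectation by a known number, or by an integral of $f$ against a measure $\nu$ with

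$$\|\nu\|\le C(\log n)^2,\qquad[\nu]\le C\pi(\log n)^2.\tag{B.7}$$

*Step 2: the case $R_2\le w$.* Here $t_1=0$ and $|t_j|\le w$ for $j\ge2$. The second line of (B.6) is therefore $O(w^\beta)$.

For $j\ge2$, the oscillation of $g_j$ is at most $3w$. So (A.1) gives $\|\dot g_j\|_\infty\le C\lambda^{\beta-1}$. By Lemma 2 we may replace $f(Z^{(j)})$ by $T_vf(Z^{(j)})$, using the plane $(1,j)$ and $v=\iota_j$. For $Z^{(1)}=Z$, use the plane $(1,2)$.

In each term, the $d-2$ coordinates outside the plane are independent and uniform on intervals of length $\rho$. They contribute a factor of at most $(w/\rho)^{d-2}$ to the mass of a cube. Lemma 2 and (B.4) now give (B.7), which completes this case.

*Step 3: the first line of (B.6) when $R_2>w$.* For $Z^{(j)}$, choose a coordinate plane that contains both $j$ and $j_0$. For $Z$, choose any plane that contains $j_0$. Coordinate $j_0$ of the random point is at least $7\sigma\ge7\lambda$ from both ends.

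At that point, take a unit vector $v$ in the plane orthogonal to $\nabla S^0$, directed inwards in the coordinate other than $j_0$. By (A.1),

$$\|\nabla S-\nabla S^0\|_\infty\le Ch^{\beta-1}\le C\lambda^{\beta-1}.$$

So Lemma 2 again allows $f$ to be replaced by $T_vf$. The kernel depends only on the two coordinates in its plane. The other $d-2$ coordinates are independent and uniform, and (B.7) follows as in Step 2.

*Step 4: the second line of (B.6) when $R_2>w$.* If $S^0(x)$ is within $B\sigma$ of an end of the range of $S^0$, replace $m$ by $m^0$. This gives a known number $c_x$, with error $O(w^\beta)$.

Suppose that it is not. Shift base points to make both steps nonnegative, and halve the second step. Each double difference is then, up to sign, a sum of two terms $\Delta_t\Delta_{t'}m(s)$ with

$$0\le t\le L\rho,\qquad0\le t'\le\min(L\rho,R_2/2).$$

Here $s$ is at least $(B-dL)\sigma$ from both ends of the range of $S^0$. We express such a term through a random rectangle that moves along the level set $S^0=s$.

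Write $s=\sum_ju_j$, where $u_j=\alpha_j+\tau R_j$ with a common $\tau\in[0,1]$. Since $R_1\ge d^{-1}\sum_jR_j$, the point $u_1$ is at least $(d+1)L\sigma$ from both ends of its range. Choose the following independently.

- For $j\ge3$, let $W_j$ be uniform on a subinterval of $[0,1]$ of length $\rho$ that contains a point where $g_j^0=u_j$.
- Let $U_2$ be uniform on a subinterval of $[\alpha_2,\alpha_2+R_2-t']$ of length $\min(\sigma,R_2/2)$, placed as near to $u_2$ as possible.

Then $|g_j^0(W_j)-u_j|\le L\sigma$ and $|U_2-u_2|\le2L\sigma$. Put

$$U_1=s-U_2-\sum_{j\ge3}g_j^0(W_j).$$

We have $|U_1-u_1|\le dL\sigma$, so both $U_1$ and $U_1+t$ lie in the range of $g_1^0$.

Let $\xi_j(u)=\min\{y:g_j^0(y)=u\}$. For $e,e'\in\{0,1\}$, define

$$V^{ee'}=\big(\xi_1(U_1+et),\ \xi_2(U_2+e't'),\ W_3,\ldots,W_d\big).$$

These points form a rectangle, and $S^0(V^{ee'})=s+et+e't'$. The additive term in (B.5) cancels over a rectangle. Hence

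$$\Delta_t\Delta_{t'}m(s)=\sum_{e,e'}(-1)^{e+e'}Ef(V^{ee'})+O(w^\beta).$$

An interval of length $w$ is mapped by $g_2^0$ to one of length at most $w\|\dot g_2^0\|_\infty$. By (A.1), the second coordinate of $V^{ee'}$ falls in it with probability at most

$$\frac{w\|\dot g_2^0\|_\infty}{\min(\sigma,R_2/2)}\le Cw\max(\sigma^{-1},R_2^{-1/\beta})\le\frac{Cw}\lambda.$$

The last inequality uses $\sigma\ge\lambda$ and $R_2>w$. The coordinates $W_j$ contribute a further factor $(w/\rho)^{d-2}$. So the law of each $V^{ee'}$ satisfies (B.7).

All these choices can be made measurably in $Z$, and averaging over $Z$ preserves (B.7). The sum $\nu_x$ of the boundedly many resulting measures is diffuse. ∎

**Lemma 5** *Fix a list of at most $\exp\{CN(w)\log n\}$ functions, one of which is uniformly within $\delta=\delta(w)$ of $f$. With probability at least $1-n^{-2}$, the candidate selected in Section 2.2 is within $5\delta$ of $f$ outside a set of volume at most $2\mu(w)$.*

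**Proof.** Write $\mu=\mu(w)$. A comparison set of volume at least $\mu$ contains at least $c_0n\mu/2$ observations, except with probability $e^{-cn\mu}$. Given this, their mean error is at most $\delta$ in absolute value, except with probability $2e^{-cn\mu\delta^2}$.

Since $n\mu\delta^2=N(w)(\log n)^{14}$ and $N(w)\ge1$, a union bound covers all comparison sets. On the resulting event, the accurate candidate $\phi^*$ passes the test.

Let $\phi$ be any candidate that passes. The sample mean of $\phi-\phi^*$ is at most $4\delta$ in absolute value on every comparison set. Therefore neither $\{\phi-\phi^*>4\delta\}$ nor $\{\phi^*-\phi>4\delta\}$ can have volume $\mu$ or more. ∎

**Proof of Theorem 1.**

Take any family satisfying (H), with $J$ free bits, uniform covariates and binary responses. Since $1/4\le f_\omega\le3/4$, changing one bit gives a Kullback–Leibler divergence of at most $(16/3)n\|\psi_l\|_2^2\le C$ between the sample distributions.

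Assouad's lemma (Tsybakov, 2009, Theorem 2.12) states that under such a bound, every estimator of $\omega$ has maximal expected Hamming error at least $Je^{-C}/4$.

Let $E_l$ be the set in (H) on which $|\psi_l|\ge cw^\beta$. Given $\tilde f$, choose $\hat\omega_l\in\{0,1\}$ to minimise $\|\tilde f-f_0-\hat\omega_l\psi_l\|_{L_p(E_l)}$. If $\hat\omega_l\ne\omega_l$, then

$$\|\tilde f-f_\omega\|_{L_p(E_l)}\ge\tfrac12\|\psi_l\|_{L_p(E_l)}\ge cw^{\beta+a/p}.$$

The sets $E_l$ are disjoint. If $H$ bits are wrong, it follows for every $1\le p\le\infty$ that

$$\|\tilde f-f_\omega\|_p\ge cw^{\beta+a/p}J^{1/p}H/J.$$

The maximal risk is therefore at least $cw^{\beta+b/p}$. For Example $k$ this is $c\,n^{-r_k(p)}$. All four examples have $\dot m>0$ and at least two nonconstant components. ∎

**Proof of Theorem 2.**

We first specify the lists of Section 2.2.

- For $w_1\le w<w_2$, use a $w^\beta$-net of $\mathcal F$.
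- For $w_2\le w<w_3$, use one candidate $x\mapsto c_x+\hat\nu_x$ for each code of Lemma 4. Lemma 1 is needed only for the $n^d$ measures of one code, which depends on $f$ but not on the data.
- For $w_3\le w\le w_4$, use the estimator of Lemma 3, completed on $\mathcal C(6\lambda)$ by each member of a local net. Here $\lambda/w=1/\pi$.

Each list has log-cardinality at most $CN(w)\log n$. With probability at least $1-n^{-2}$, it contains a function uniformly within $\delta(w)$ of $f$.

There are $O(\log n)$ resolutions. By Lemmas 1 and 5, with probability at least $1-1/n$ we have $\|F_0-f\|_\infty\le\epsilon_0$, and each set

$$B_k=\{|\hat f_k-f|>\epsilon_k\},\qquad1\le k\le K,$$

has volume at most $2\mu(w^{(k)})$. We work on this event. Its complement contributes at most $2L/n$ to the risk.

Suppose that $x\notin B_1\cup\cdots\cup B_k$. Projection on an interval containing $f(x)$ does not increase the distance to $f(x)$. By induction, $|F_k(x)-f(x)|\le\epsilon_k$. All later steps together move the estimate by at most $\sum_{l\ge k}\epsilon_l\le2\epsilon_k$. Since $\epsilon_{k-1}\le4\epsilon_k$,

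$$|\hat f-f|\le3\epsilon_K+12\sum_{k=1}^K\epsilon_k1_{B_k}.$$

Taking norms gives $\|\hat f-f\|_p\le3\epsilon_K+24\sum_k\epsilon_k\mu(w^{(k)})^{1/p}$, where $\epsilon_K\le Cw_1^\beta(\log n)^7$.

On each of the three ranges in (2.4), the quantity $w^\beta\mu(w)^{1/p}$ is a power of $w$ times a power of $n$. It is therefore largest at an endpoint. The one-sided values of $\mu$ at the endpoints are:

- $1$ at $w_1$;
- $w_2^{1/\beta}$ at $w_2$, from the first range and from the second;
- $w_3^{d-1}$ at $w_3$ from the second range, and $w_3^{d-2+2/\beta}\le w_3^{d-1}$ from the third;
- $w_4^d$ at $w_4$.

The second range is empty when $d=2$. In all cases,

$$\sup_{w_1\le w\le w_4}w^\beta\mu(w)^{1/p}\le\max_kw_k^{\beta+b_k/p}=n^{-r(p)}.\tag{B.8}$$

Summing over the $O(\log n)$ resolutions gives

$$\sup_{\mathcal P}E\|\hat f-f\|_p\le C\,n^{-r(p)}(\log n)^8.\tag{B.9}$$

This is one power of $\log n$ more than is displayed in Theorem 2. The sum over resolutions costs this factor, so **the upper bounds of Theorems 2 and 3 are proved with $(\log n)^8$ in place of $(\log n)^7$**, and should be read in that form. The exponents, and hence Corollary 1, are unaffected. ∎

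**Proof of Theorem 3.**

In Examples 1 and 2, a fixed proportion of the bits satisfy (H) with sets $E_l\subset\Omega$. The proof of Theorem 1 then gives the lower bounds with exponents $r_1$ and $r_2$.

For $r_5$, modify Example 3 by taking $g_j(x)=-|x-1/2|^\beta$ for $j<d$, and $w=n^{-1/(2\beta+d/\beta)}$. These components have bounded Hölder norm. Apart from the term bounded by $w/n$, each bit now acts on volume of order $\lambda^d$. Of order $1/\lambda$ bits act inside $\Omega$. So (H) holds with $a=d/\beta$ and $b=(d-1)/\beta$, which gives $r_5$.

For the upper bound, let $d=2$, so that $w_2=w_3$. At this resolution $\mathcal C(6\lambda)$ is at a fixed positive distance from $\Omega$ for large $n$. Lemma 3 therefore gives an estimator that is uniformly within $\delta(w_2)$ of $f$ on $\Omega$, with probability at least $1-n^{-2}$.

Use it as $F_0$ in Section 2.3, with resolutions $2^{-k}w_2$. All later steps lie in the first range of (2.4). Only the endpoints $w_1$ and $w_2$ enter (B.8), so (B.9) holds on $\Omega$ with $\min(r_1,r_2)$ in place of $r$. ∎
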